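\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb E}\def\bP{\mathbb P}\def\bC{\mathbb C}\def\bR{\mathbb R}\def\bZ{\mathbb Z}
\def\RF{\mathcal X^n_{\mathsf{RF}}}\def\vol{\mathsf{vol}}\def\Ma{\mathsf M}\def\MI{\mathsf I}
\def\ee{\mathsf e}\def\ii{\mathrm i}\def\cg{\mathcal{CN}}\def\clE{\mathcal E}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Capacity of OFDM Channels with Amplitude Constraint:\\ the Exact Loss Exponent at Low SNR and a Lower Bound at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
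\maketitle

\begin{abstract}
We study the radio frequency OFDM channel with bandwidth $W$, block time $T$, and a complex envelope bounded by $A$ at all times. Let $\rho=A^2/(WN_0)$. We prove that, for long blocks and $\rho\to0$, the capacity per subcarrier falls short of the power-limited capacity $\log(1+\rho)$ by exactly $\rho^{4+o(1)}$. This determines the first three terms of its expansion. The loss is at least of order $\rho^4\log(1/\rho)$, whereas it is $O(\rho^4)$ if only the Nyquist samples are constrained. We also prove that, for every block length and every $\rho$, the capacity per subcarrier is at least $\log(1+\gamma_0\rho)$, where $\gamma_0=\frac12e^{-7/12-\pi^2/36}=0.2121\ldots$ This constant is about three times the one given by earlier analytic methods, and lies within $0.63$ dB of the Monte Carlo estimate of the optimum.
\end{abstract}

\section{Introduction}
Under an average power constraint, the band-limited Gaussian channel carries $\log(1+\rho)$ nats per complex dimension at signal-to-noise ratio (SNR) $\rho$. Shannon \cite{shannon} also asked what happens when the instantaneous power is limited. For real low-pass signals he showed that this costs at most a constant factor in SNR, and that it costs nothing to first order as $\rho\to0$.

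In discrete time the problem is well understood through the work of Smith \cite{smith} and, for complex inputs, of Shamai and Bar-David \cite{sbd}. The complex capacity is $\log(\rho/e)+o(1)$ at high SNR, and phase modulation is optimal at low SNR. These inputs do not transfer to continuous time, since a band-limited signal with bounded samples can have large peaks between them.

For OFDM with $n=WT$ subcarriers, Haghighatshoar, Jung and Caire \cite{hjc} bounded the capacity through the volume of the encoding space. For the radio frequency (RF) channel their lower bound is $\log_2(\rho/2)+3-2\log_2\log_2n$ bits per subcarrier, and their high-SNR upper bound is $\log_2(\rho/2)$. They suggested that degrees of freedom might be lost as $n$ grows. Such a loss is already excluded by Kashin's volume estimate for bounded trigonometric polynomials \cite{kashin}, so the question is how large $\gamma$ can be in a lower bound $\log(1+\gamma\rho)$. Shamai \cite{shamai} and Peleg and Shamai \cite{ps} refined Shannon's pulse-amplitude construction. The best resulting constant for real signals is about $0.045$. With symbols uniform on a disc, the same pulses give $\gamma\approx0.07$ in our normalization. The Monte Carlo volume computation in \cite{ps} indicates that the optimum is near $0.245$.

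At low SNR we know of no result beyond the first order. Already the second order, which governs the wideband slope \cite{verdu}, calls for a signal with both an almost constant envelope and an almost flat spectrum. Kahane's ultraflat polynomials \cite{kahane} have these two properties, but one needs an ensemble rich enough to make the channel output nearly Gaussian.

\smallskip\noindent{\bf Contribution.}
Let $C_n(\rho)$ be the RF capacity in nats per subcarrier. Theorem \ref{th:all} gives
\[
C_n(\rho)\ge\log(1+0.2121\,\rho)\quad\text{for all $n$ and $\rho$}.
\]
Theorem \ref{th:low} gives, for each $\epsilon>0$, small $\rho$ and long blocks,
\[
c\,\rho^4\log(1/\rho)\le\log(1+\rho)-C_n(\rho)\le\rho^{4-\epsilon}.
\]
The first bound combines a theorem of Cordero-Erausquin \cite{ce} on complex interpolation with an exact formula for the density of a sum of two squared Gaussian polynomials. The second rests on a constant-envelope process whose spectrum is flat up to a distance $\rho^{2-\epsilon}$ from the band edges. We do not determine the exact high-SNR constant, and we do not treat the optical channel of \cite{hjc}.

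\section{Statement of the Problem}
\subsection{Basic Setup}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\ee(u)=e^{2\pi\ii u}$. The encoding space $\RF\subset\bC^n$ of \cite{hjc} consists of the coefficient vectors of the polynomials $p$ of degree less than $n$ with $|p|\le1$ on the unit circle. The receiver observes $A\sqrt T\,\mathbf x$, where $\mathbf x\in\RF$, in i.i.d.\ $\cg(0,N_0)$ noise.

Index the subcarriers by $-n/2<k\le n/2$ and put $x(t)=\sum_kx_k\ee(kt/n)$. The constraint is $|x(t)|\le1$ for all real $t$. After a unitary DFT and scaling, the channel is
\begin{equation}\label{channel}
Y_t=\sqrt\rho\,x(t)+Z_t,\quad t\in[n],\qquad\rho=\frac{A^2}{WN_0},
\end{equation}
with $Z_t$ i.i.d.\ $\cg(0,1)$. Let $\MI(x)$ be the mutual information in \eqref{channel}, and let $C_n(\rho)$ be the supremum of $\MI(x)/n$ over admissible inputs. The capacity per unit time is $WC_n(\rho)$.

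\subsection{Loss Relative to the Power-Limited Channel}
Let $Q=\cg(0,1+\rho)$. Expanding the divergence gives
\begin{equation}\label{loss}
n\log(1+\rho)-\MI(x)=D(P_Y\|Q^n)+\frac{\rho}{1+\rho}\sum_{t\in[n]}\E\big(1-|x(t)|^2\big).
\end{equation}
We bound the divergence by the second moment method \cite{ingster}.

\begin{proposition}\label{chi}
Let $x$ be any random sequence with $|x(t)|=1$, and let $x'$ be an independent copy. Put $H=2\re\sum_{t\in[n]}x(t)\overline{x'(t)}$ and $\beta=\rho(1+\rho)/(1+2\rho)$. Then
\[
n\log(1+\rho)-\MI(x)\le\log\E e^{\beta H}-n\beta^2+n\rho^4 .
\]
\end{proposition}
\begin{proof}
With $v=\rho^2/(1+2\rho)$, a Gaussian integral gives $\int(dP_Y/dQ^n)\,dP_Y=(1+v)^ne^{-2nv}\,\E e^{\beta H}$. By Jensen's inequality, $D(P_Y\|Q^n)\le\log\E e^{\beta H}-nv$. Now use \eqref{loss} and $\beta^2=v+v^2$.
\end{proof}
For i.i.d.\ uniform phases, $\E e^{\beta H}\le e^{n\beta^2}$. Thus constraining only the samples costs at most $\rho^4$ per sample.

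\section{Encoding Space}
For a positive continuous function $f$ on the unit circle, let $\mathcal X(f)$ be the set of polynomials of degree less than $n$ with $|p|^2\le f$. Thus $\RF=\mathcal X(1)$. Put $\Ma(f)=\exp\int_0^1\log f(\ee(t))\,dt$.

\begin{proposition}\label{env}
We have $\vol(\mathcal X(f))\le\Ma(f)^n\,\vol(\RF)$.
\end{proposition}
\begin{proof}
Cordero-Erausquin \cite{ce} (see also \cite[Theorem 3]{rotem}) proved that, for two norms on $\bC^n$, the volume of the unit ball of their complex interpolation norm is log-concave in the parameter $\lambda\in[0,1]$. The set $\mathcal X(e^u)$ is the unit ball of $\|p\|_u=\max|p|e^{-u/2}$. Let $p_\zeta$ be a bounded analytic family on the strip $0\le\re\zeta\le1$. At each point of the circle, apply the maximum principle in $\zeta$ to $p_\zeta e^{-((1-\zeta)u_0+\zeta u_1)/2}$. This shows that the interpolated ball of $\|\cdot\|_{u_0}$ and $\|\cdot\|_{u_1}$ lies in $\mathcal X(e^{(1-\lambda)u_0+\lambda u_1})$.

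Hence $\Phi(u)=\log\vol(\mathcal X(e^u))$ is concave. It is also rotation invariant and monotone, and $\Phi(u+c)=\Phi(u)+nc$ for constants $c$. Averages of rotations of $u$ converge uniformly to $\int u$, so $\Phi(u)\le\Phi(0)+n\int u$.
\end{proof}

Put $m=n-1$. A positive trigonometric polynomial $g=\sum_{|k|\le m}g_kz^k$ factors as
\begin{equation}\label{factor}
g(z)=\Ma(g)\prod_{j=1}^m(1-z_j/z)(1-\bar z_jz),\qquad|z_j|<1.
\end{equation}
Define $\mathsf Z(g)=\Ma(g)\prod_j(1-|z_j|^2)$. A \emph{Gaussian polynomial} has $n$ i.i.d.\ $\cg(0,1)$ coefficients.

\begin{proposition}\label{density}
If $q_1,q_2$ are independent Gaussian polynomials, then $g=|q_1|^2+|q_2|^2$ has density proportional to $e^{-g_0}\mathsf Z(g)$ on the cone of positive trigonometric polynomials of degree at most $m$.
\end{proposition}
\begin{proof}
The density of $(q_1,q_2)$ is proportional to $e^{-g_0}$, so it suffices to push forward Lebesgue measure. Put $z=(x-\ii)/(x+\ii)$ with $x$ real. The formula $P(x)=(x+\ii)^m(q_1(z)+q_2(z)\mathbf j)$ identifies pairs $(q_1,q_2)$ linearly with quaternion polynomials of degree at most $m$, and $G:=|P|^2=(1+x^2)^mg$.

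Let $a$ be the leading coefficient of $G$, and let $y_1,\dots,y_m$ be the imaginary parts of its zeros in the upper half-plane. The quadratic $(1+x^2)|z-z_j|^2$ has leading coefficient $|1-z_j|^2$ and zeros with imaginary parts $\pm(1-|z_j|^2)/|1-z_j|^2$. Hence $a\prod y_j=\mathsf Z(g)$. We show by induction that $P\mapsto G$ sends Lebesgue measure to the density $\pi^{m+2}a\prod y_j$. The case $m=0$ follows from polar coordinates in $\bR^4$.

Consider the two multiplication maps
\[
(\tilde P,h)\mapsto\tilde P(x)(x-h),\qquad(\tilde G,E)\mapsto\tilde GE.
\]
Here $h$ is a quaternion, $\tilde P$ has degree $m-1$, $\tilde G$ is positive of degree $2m-2$, and $E$ is a monic real quadratic with non-real zeros $\zeta,\bar\zeta$. Almost every $G$, and $|P|^2$ for almost every $P$, has $2m$ simple zeros. So the second map is almost everywhere $m$-to-one.

The same holds for the first map, by the classical argument of \cite{gm}. For a quadratic factor $E$ of $|P|^2$, let $ux+v$ be the remainder of $P$ modulo $E$. Then $E$ divides $|ux+v|^2$. We have $u\ne0$, since otherwise $v=0$ and $E^2$ divides $|P|^2$. Thus $h=-u^{-1}v$ gives the unique right factor $x-h$ of $P$ with $|x-h|^2=E$.

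The Jacobian of the second map is the resultant $|\tilde G(\zeta)|^2$. For the first map, take the quotient and remainder of right division by $x-h$ as volume-preserving coordinates on the target. The differential is then block triangular, with diagonal blocks the identity and $\dot h\mapsto-\sum_k\tilde P_k\dot h\,h^k$. Right multiplication by $\bR[h]\cong\bC$ makes the quaternions a two-dimensional complex space. On this space, left multiplication by $\tilde P(x)$ has determinant $\tilde G(x)=|\tilde P(x)|^2$ for real $x$. This polynomial identity extends to $x=\zeta$, so the real Jacobian is again $|\tilde G(\zeta)|^2$.

The two Jacobians and the two multiplicities therefore cancel. Finally, $h\mapsto|x-h|^2$ sends Lebesgue measure to the density $\pi|\mathrm{Im}\,\zeta|$, which completes the induction.
\end{proof}

\section{Lower Bound on the Volume}
Let $p,q_1,q_2$ be independent Gaussian polynomials, and put $g=|q_1|^2+|q_2|^2$ and $f=g+|p|^2$.

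\begin{proposition}\label{compare}
We have $\vol(\RF)\ge\big(\frac{\pi}{2n}\big)^n\,\E[\mathsf Z(f)/\mathsf Z(g)]$.
\end{proposition}
\begin{proof}
Let $c\,e^{-g_0}\mathsf Z(g)$ be the density of $g$. Then $(p,f)$ has density $\pi^{-n}c\,e^{-f_0}\mathsf Z(f-|p|^2)$ on the set $|p|^2<f$. By Proposition \ref{env},
\[
\E\frac{\mathsf Z(f)}{\mathsf Z(g)}=\pi^{-n}\int c\,e^{-f_0}\mathsf Z(f)\,\vol(\mathcal X(f))\,df\le\pi^{-n}\vol(\RF)\,\E\Ma(g)^n .
\]
Jensen's inequality gives $\Ma(g)^n\le\int_0^1\prod_{k\in[n]}g(\ee(t+k/n))\,dt$. For fixed $t$ the factors are independent with mean $2n$. Hence $\E\Ma(g)^n\le(2n)^n$.
\end{proof}

\begin{proposition}\label{gain}
Let $\Theta=\frac53-\frac{\pi^2}9$. Then $\E\log(\mathsf Z(f)/\mathsf Z(g))\ge(n\Theta+1)/4$.
\end{proposition}
\begin{proof}
Write $|z_j|=e^{-s_j}$ in \eqref{factor}. Jensen's formula gives
\[
\mu_g(y):=\int_0^1\log|g(e^{-y}\ee(t))|\,dt-\log\Ma(g)=\sum_j(y-s_j)_+ .
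\]
The second derivative of $\log(1-e^{-2y})$ is $-\sinh^{-2}y$. Therefore
\begin{equation}\label{logZ}
\log\mathsf Z(g)=\log\Ma(g)-\int_0^\infty\frac{\mu_g(y)}{\sinh^2y}\,dy .
\end{equation}
Off the circle, $g(z)=\sum_lq_l(z)\overline{q_l(1/\bar z)}$. For $|z|=e^{-y}$, the variables $q_l(z)$ and $q_l(1/\bar z)$ have covariance $n$ and correlation $r=n\sinh y/\sinh ny$. Put $v=r^2/(1-r^2)$. By Gaussian regression, a sum of $k$ such products has the law of $nR(1+\xi/\sqrt{vR})$, where $R\sim\mathrm{Gamma}(k)$ and $\xi\sim\cg(0,1)$ are independent. On the circle the law is that of $nR$.

Here $k=2$ for $g$ and $k=3$ for $f$. Hence $\E\log\Ma(f)-\E\log\Ma(g)=\frac12$. Averaging over the phase of $\xi$ gives
\[
\E\mu(y)=\frac12\,\E\log^+\frac{|\xi|^2}{vR}=\frac12\int_1^\infty\frac{dt}{t(1+vt)^k}.
\]
This is $O(y^4)$ near zero and at most $ny$, so the terms of \eqref{logZ} are integrable. Subtracting, $\E\mu_g-\E\mu_f=\frac14(1-r^2)^2$. Expanding the square and using $\sinh y\ge y$ in the last term,
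\[
\frac{(1-r^2)^2}{\sinh^2y}\ge\Big(\frac1{\sinh^2y}-\frac1{y^2}\Big)+\frac1{y^2}\Big(1-\frac{n^2y^2}{\sinh^2ny}\Big)^2 .
\]
The first term integrates to $-1$. The second integrates to $n\int_0^\infty(y^{-2}-2u+y^2u^2)\,dy$, where $u=\sinh^{-2}y$. We have $\int_\epsilon^\infty u=\epsilon^{-1}-1+o(1)$, $\int_0^\infty y^2u=\pi^2/6$ and $u^2=u''/6-2u/3$. Two integrations by parts give $\int_\epsilon^\infty y^2u^2=\epsilon^{-1}-\frac13-\frac{\pi^2}9+o(1)$. So the second term integrates to $n\Theta$, and the expectation is at least $\frac12+\frac14(n\Theta-1)$.
\end{proof}

\section{Capacity Results}
\subsection{Lower Bound at Every SNR}
\begin{theorem}\label{th:all}
Let $\gamma_0=\frac12e^{-7/12-\pi^2/36}=0.2121\ldots$ For every $n\ge1$ and $\rho>0$,
\[
\vol(\RF)\ge(\pi e\gamma_0/n)^n,\qquad C_n(\rho)\ge\log(1+\gamma_0\rho).
\]
\end{theorem}
\begin{proof}
Since $e\gamma_0=\frac12e^{\Theta/4}$, the volume bound follows from Propositions \ref{compare} and \ref{gain} and Jensen's inequality. For an input uniform on $\RF$, the vector $(\sqrt\rho\,x(t))_{t\in[n]}$ then has entropy at least $n\log(\pi e\gamma_0\rho)$. The entropy power inequality gives the capacity bound.
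\end{proof}
The discrete-time capacity \cite{sbd} gives $C_n(\rho)\le\log(\rho/e)+o(1)$ as $\rho\to\infty$, uniformly in $n$. The high-SNR gap is thus below $0.8$ bit per subcarrier for every block length.

\subsection{The Loss Exponent at Low SNR}
\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. For every $\epsilon>0$, all sufficiently small $\rho$, and all $n\ge\rho^{-10}$,
\[
c\,\rho^4\log(1/\rho)\le\log(1+\rho)-C_n(\rho)\le\rho^{4-\epsilon}.
\]
In particular, $C_n(\rho)=\rho-\rho^2/2+\rho^3/3+O(\rho^{4-\epsilon})$ in this range, and the error is not $O(\rho^4)$.
\end{theorem}
The right inequality is proved in Section \ref{sec:ach}.

\begin{proof}[Proof of the left inequality]
By concavity of mutual information, we may assume that the input law is invariant under integer shifts. We may also assume that $\Delta=\log(1+\rho)-\MI(x)/n$ is at most $\rho^3$. Put $g(z)=1-x(z)\overline{x(\bar z)}$, which is nonnegative on $\bR$. By \eqref{loss} and Parseval's identity, $\E\int_0^1g\le2\rho^2$. So with probability $1-O(\rho)$,
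\begin{equation}\label{flat}
\int_\bR\frac{g(t)}{1+t^2}\,dt\le\rho .
\end{equation}

The frequencies of $g$ lie in $[-1,1]$. Hence $g=g*\mathsf k$ for a fixed kernel whose Fourier transform is smooth and supported in $[-2,2]$. This kernel satisfies $|\mathsf k(z-t)|=O(e^{13|z|}/(1+t^2))$. Thus \eqref{flat} implies $|g(z)|\le\frac12$ on the disc $|z|\le r:=\frac1{14}\log(1/\rho)$.

Consequently $x$ has no zeros in this disc, and $|x|^2\ge\frac12$ on its real diameter. Also $|x(z)|\le e^{\pi|z|}$, since $x$ has exponential type at most $\pi$ and is bounded by $1$ on $\bR$. The Borel--Carath\'eodory and Cauchy inequalities give $(\log x)''=O(1/r)$ for $|z|\le r/2$.

Let $m=\lfloor c_1\sqrt r\rfloor$ with a small absolute $c_1>0$. Define
\[
\Psi(y)=\re\sum y_{t_1}\bar y_{t_2}\bar y_{t_3}y_{t_4},
\]
where the sum is over $1\le t_1<t_2<t_3<t_4\le m$ with $t_1+t_4=t_2+t_3$. The number of terms is of order $m^3$. Under \eqref{flat}, each product in $\Psi(x)$ has modulus at least $\frac14$. Its argument is $O(m^2/r)$, which is at most $1$ by the choice of $c_1$. Since the indices are distinct, $\E\Psi(Y)=\rho^2\E\Psi(x)\ge c_2\rho^2m^3$.

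Under $Q^m$, the function $\Psi$ has mean zero and, by orthogonality, second moment $O(m^3)$. Likewise $\E\Psi(Y)^2=O(m^3)$, because $\Psi(Y)-\Psi(Z)$ has $L^2$ norm $O(m^3\sqrt\rho)$. For any two laws, Cauchy--Schwarz and $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le D(P_1\|P_2)$ give
\[
|\E_{P_1}\Psi-\E_{P_2}\Psi|^2\le2(\E_{P_1}\Psi^2+\E_{P_2}\Psi^2)\,D(P_1\|P_2).
\]
So $D(P_{Y_1\dots Y_m}\|Q^m)\ge c_3\rho^4m^3$. Divergence from a product law is superadditive over disjoint blocks. By \eqref{loss}, $n\Delta\ge\lfloor n/m\rfloor c_3\rho^4m^3$, which is the claim.
\end{proof}

\section{Constant-Envelope Signals with a Flat Spectrum}\label{sec:ach}
We construct a unimodular process to which Proposition \ref{chi} applies. A frequency-modulated carrier fills the interior of the band. Rare weak pulses of many lengths fill the edges, and a M\"obius map adds them to the carrier without changing its modulus.

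\subsection{Parameters}
Fix an integer $N\ge100$ and let $\rho\to0$. Put
\begin{gather*}
\ell=\lceil\rho^{-1/N}\rceil,\quad K=400N,\quad J=2N-51,\\
d=\ell^{-2},\quad L=\ell^6,\quad M=\ell^{24},\quad\eta_j=\ell^{-j},\quad\tau_j=\ell^{25+j},\quad\eta=\eta_{J+1}.
\end{gather*}
Note that $\rho^2\le\eta\le\ell^{50}\rho^2$. Implied constants may depend on $N$ and on the order $m$ of a derivative or decay estimate, but not on $\rho$ or $n$. We write $O(\rho^\infty)$ for a quantity smaller than every power of $\rho$. \emph{Negligible} means $O(\rho^{50})$, and $\simeq$ denotes equality up to a uniformly negligible error.

Let $\psi$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\sigma=\sin(\frac\pi2\chi^K)$ and $\tilde\sigma=\cos(\frac\pi2\chi^K)$. For a frequency $\nu\in[-\frac12,\frac12]$, viewed as a point of $\bR/\bZ$, define
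\[
S_*(\nu)=\alpha\,\sigma^2\Big(\frac{1/2-|\nu|}{\eta}\Big),\qquad B(\nu)=\alpha\,\sigma^2\Big(\frac{1/2-|\nu|}{\eta_1}\Big),
\]
where $\alpha=1+O(\eta)$ is chosen so that $\int S_*=1$. The \emph{spectrum} of a process means the spectral density of its integer samples.

\begin{lemma}\label{nsp}
Let $a$ be smooth and supported in an interval of length $4L$. On this interval let $\phi$ be real, with $|\phi'|\le\nu_0\le\frac12$ and $\phi^{(m+1)}=O(L^{-m})$ for all $m$. Assume either (i) $a^{(m)}=O(L^{-m})$ and $\lambda=d$, or (ii) $a^{(m)}=O(\ell^{-m})$ and $\lambda=1/(16K)$. Then the Fourier transform of $a\,\ee(\phi)$ is $O(\rho^\infty)/(1+\nu^2)$ for $|\nu|\ge\nu_0+\lambda$. If also $|\nu|\le\frac12$, then $\sum_{t\in\bZ}a(t)\ee(\phi(t)-\nu t)=O(\rho^\infty)$.
\end{lemma}
\begin{proof}
Put $g=|\nu|-\nu_0$. Each integration by parts gains $O(1/(g\Lambda)+1/(g^2L))$, with $\Lambda=L$ in case (i) and $\Lambda=\ell$ in case (ii). In both cases this is $O(\ell^{-1}/(1+|\nu|))$. The last assertion follows by Poisson summation.
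\end{proof}

\subsection{Construction}
All random choices below are independent.

\emph{Phase noise.} Let $b(t)=b_0(t/L)/L$, where $b_0$ is a smooth probability density supported in $(0,1)$. Put $V(t)=\sum_{i\in\bZ}\theta_ib(t-i)$, with $\theta_i$ uniform on $[-\frac12,\frac12]$. Define $V_k$ in the same way, with coefficients uniform on the $k$ unit-spaced points $-\frac{k-1}2,\dots,\frac{k-1}2$. Then $V_1=0$, and $kV$ has the law of $V+V_k$.

The $m$-th derivatives of $V,V_1,\dots,V_K$ are $O(L^{-m})$. By Hoeffding's inequality and $d^2L=\ell^2$, these functions are bounded by $d$ on any given interval of length $\rho^{-4}$, except with probability $O(\rho^\infty)$. The covariance $R_V(t)=\E\,\ee(\int_0^tV)$, $t\in\bZ$, is real and vanishes for $|t|\ge L$. Its spectrum $S_V$ is an even probability density. By Lemma \ref{nsp}(i), $S_V(\nu)=O(\rho^\infty)$ for $|\nu|\ge2d$.

\emph{Blocks.} For each level $j\in[J]$, place a seed at each integer with probability $\sqrt{\eta_j}/\tau_j$. As in Mat\'ern's hard-core thinning, a seed of level $j$ survives if no other seed of any level $j'\ge j$ lies within distance $10\tau_{j'}$. The survival probability is $1-O(\ell^{-1/2})$, so survivors of level $j$ have intensity $q_j\asymp\sqrt{\eta_j}/\tau_j$. A survivor at $t_I$ defines the block $I=[t_I-2\tau_j,t_I+2\tau_j]$. Distinct blocks are more than $\tau_1$ apart.

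\emph{Pulses.} Each seed carries a uniform sign $\varepsilon$, a uniform phase $\omega$ on the unit circle, and a shift $\xi$. For $j\ge2$ we take $\xi=0$. For $j=1$ we draw $\xi$ from $S_V$ conditioned on $|\xi|\le\eta_1/2$. Define $h_j$ by its Fourier transform
\[
\hat h_j(u)=\sqrt\alpha\;\tilde\sigma\Big(\frac{u+\xi}{\eta_j}\Big)\,\sigma\Big(\frac u{\eta_{j+1}}\Big)\,\ee\Big(\frac{\tau_ju^2}{20\eta_j}\Big),
\]
which is supported in $[\eta_{j+1},\frac52\eta_j]$. Put
\[
\delta_I(t_I+t)=\sqrt{2/q_j}\;\psi(2t/\tau_j)\,\ee(\varepsilon t/2)\,h_j(-\varepsilon t),\qquad\delta=\sum_I\omega_I\delta_I .
\]
Each pulse is supported in the middle half of its block. Van der Corput's second derivative test gives $\|h_j\|_\infty=O(\sqrt{\eta_j/\tau_j})$. Hence
\begin{equation}\label{amp}
\|\delta_I\|_\infty=O(\eta_j^{1/4})=O(\ell^{-1/4}),\qquad\|\delta_I\|_\infty^4\,|I|=O(\ell^{25}).
\end{equation}
By Bernstein's inequality, $\ee(-\varepsilon t/2)\delta_I(t)$ has $m$-th derivative $O(\ell^{-m})$.

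For $|t|\ge\tau_j/2$, integration by parts bounds $h_j$ and its derivatives by $O((\eta_{j+1}|t|)^{-m})$ for every $m$. So the cutoff $\psi$ changes the Fourier transform of a pulse by $O(\rho^\infty)/(1+\nu^2)$. We have
\[
|\hat h_j(u)|^2=\alpha\big[\sigma^2(u/\eta_{j+1})-\sigma^2((u+\xi)/\eta_j)\big].
\]
The levels therefore telescope, and the spectrum of $\delta$ satisfies
\begin{equation}\label{Sdelta}
S_\delta\simeq S_*-S_V*B .
\end{equation}

\emph{Carrier.} Let $s\le3B$ be a continuous probability density, to be chosen later. Let $s'$ be a fixed smooth density supported in $[\frac12-\frac1{2K},\frac12-\frac1{4K}]$. At each integer $i$ draw $f_i\sim s$, $f'_i\sim s'$, and $\zeta_i$ uniform on $[0,1]$. Let $i^*$ be the index in $[i-M,i]$ at which $\zeta$ is largest. Then $\bP[(i+1)^*\ne i^*]=O(1/M)$.

On $[i,i+1)$, set $F_0=\varepsilon f'_{i^*}$ if $i$ lies in a block of sign $\varepsilon$, and $F_0=f_{i^*}$ otherwise. Put $F=b*F_0$, so that $F^{(m)}=O(L^{-m})$ and $|F|\le\frac12-\eta_1$. With $\theta$ uniform on $[0,1]$, define
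\begin{equation}\label{signal}
w(t)=\ee\Big(\theta+\int_0^t(F+V)\Big),\qquad x=\frac{w+\delta}{1+\bar\delta w}=\delta+\sum_{k\ge1}a_kw^k,
\end{equation}
where $a_k=(1-|\delta|^2)(-\bar\delta)^{k-1}$. The process $x$ is unimodular and stationary under integer shifts. By \eqref{amp}, the terms with $k>K$ sum to $O(\rho^{100})$.

The harmonics with $k\le K$ stay inside the band. Indeed, consider an interval of length $4L$ that meets a pulse of sign $\varepsilon$. There $a_k$ is $\ee(-\varepsilon(k-1)t/2)$ times a function with $m$-th derivative $O(\ell^{-m})$, and
\begin{equation}\label{inband}
\big|kF-\varepsilon(k-1)/2\big|=\tfrac12-k\big(\tfrac12-\varepsilon F\big)\le\tfrac12-\tfrac1{4K}.
\end{equation}

Finally, given the seeds and their marks, the restrictions of $w$ to $(-\infty,i]$ and to $[i+2M,\infty)$ are independent. The first is determined by $w(i)$ and the variables of index less than $i$. The second is determined by $w(i+2M)$ and the variables of index greater than $i$. Given all variables other than $\theta$ and $\theta_i$, the values $w(i)$ and $w(i+2M)$ are independent and uniform.

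\subsection{Flattening the Spectrum}
\begin{proposition}\label{spectrum}
The density $s$ can be chosen so that the spectrum $S$ of $x$ satisfies $S\simeq S_*$. In particular, $\|S\|_\infty\le1+O(\ell^{50}\rho^2)$.
\end{proposition}
\begin{proof}
Average over $\theta$ in \eqref{signal} and replace $kV$ by $V+V_k$. This gives
\[
\E\,x(t)\overline{x(0)}=\E\,\delta(t)\overline{\delta(0)}+R_V(t)\,\E\Gamma(t),\qquad
\Gamma(t)=\sum_{k\ge1}a_k(t)\overline{a_k(0)}\,\ee\Big(\int_0^t(kF+V_k)\Big).
\]
Let $\clE$ be the event that $i^*$ is constant for $|i|\le3L$ and no block has an endpoint in $[-3L,3L]$. Then $\bP[\clE^c]=O(L/M)$. Split $\clE$ into $\clE_0$, on which $0$ is outside all blocks, and its remainder $\clE_1$. On $\clE_0$ we have $\Gamma(t)=\ee(ft)$ for $|t|\le2L$, with $f\sim s$. Since $R_V(t)=0$ for $|t|\ge L$,
\begin{equation}\label{Sx}
S=S_\delta+S_V*\big(\bP[\clE_0]\,s+G_s\big),\qquad
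G_s(\nu)=\sum_{t\in\bZ}\psi(t/L)\,\E[\Gamma(t);\clE_0^c]\,\ee(-\nu t).
\end{equation}
The function $G_s$ is real, because $\E\Gamma(-t)=\overline{\E\Gamma(t)}$ by stationarity and the contribution of $\clE_0$ has the same symmetry. We claim that, uniformly in $s\le3B$,
\begin{equation}\label{small}
|G_s|\le B/4+O(\rho^{50}).
\end{equation}

The event $\clE^c$ contributes $O(L^2/M)$ to $G_s$. The event $\clE_1$ has probability $O(\ell^{-1/2})$. On it, $F$ is a constant $\varepsilon f'$ on $[-2L,2L]$, and averaging over $f'\sim s'$ gives a factor $O(1/(1+t^2))$. Hence $G_s=O(\ell^{-1/2})$. This proves \eqref{small} for $|\nu|\le\frac12-\frac1{8K}$, where $B\ge1$.

Now let $|\nu|>\frac12-\frac1{8K}$. Outcomes in which a pulse meets $[-2L,2L]$ contribute negligibly, by \eqref{inband} and Lemma \ref{nsp}(ii). For the other outcomes, $\Gamma(t)=\ee(\int_0^tF)$. By Lemma \ref{nsp}(i), they contribute negligibly unless $|f_{i^*}|>|\nu|-d$ for some $|i|\le3L$ outside all blocks. This excludes $\clE_1$, so only $\clE^c$ remains. The $f_i$ are independent of the seeds and of the $\zeta_i$, and $B$ decreases with $|\nu|$. A union bound therefore gives
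\[
|G_s(\nu)|\le O(L^3/M)\,B(|\nu|-d)+O(\rho^{50}).
\]
Since $\sigma^2\asymp\chi^{2K}$, $\chi$ is Lipschitz and $d/\eta_1=1/\ell$, we have $B(|\nu|-d)=O(B(\nu)+\ell^{-2K})$. As $L^3/M\to0$, this proves \eqref{small}.

Let $\tilde G_s$ be $G_s$ clipped to $[-B/4,B/4]$. Since $\int B\to1$, the map $s\mapsto(B-\tilde G_s)/\int(B-\tilde G_s)$ preserves the closed convex set of continuous densities $s\le3B$. It is continuous in the uniform norm, because $G_s$ involves finitely many $f_i$. Its range is relatively compact, because the $G_s$ form a bounded set of trigonometric polynomials of degree at most $2L$.

Schauder's theorem gives a fixed point $s$. By \eqref{small}, $\mu s+G_s\simeq B$ for some number $\mu$. By \eqref{Sdelta} and \eqref{Sx}, $S\simeq S_*+(\bP[\clE_0]-\mu)\,S_V*s$. Both $S$ and $S_*$ integrate to $1$, so $\bP[\clE_0]-\mu$ is negligible. Since $S_V*s\le3\alpha$, the result follows.
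\end{proof}

\subsection{Overlap of Two Independent Signals}
\begin{proposition}\label{overlap}
For this process and $n\ge\tau_J$, we have $\log\E e^{\beta H}\le n\beta^2+O(n\rho^4\ell^{75})$.
\end{proposition}
\begin{proof}
Let $U$ denote the seeds with their signs and shifts, but without their phases. Primes refer to the second copy. All vectors and matrices are indexed by $[n]$.

\emph{Step 1: averaging over the carriers.} We use the following bound of F\'eray, M\'eliot and Nikeghbali \cite[Section 9]{fmn}. If $n$ real variables bounded by $a$ have a dependency graph of maximal degree $D$, then the $r$-th cumulant of their sum has modulus at most $2^{r-1}r^{r-2}n(D+1)^{r-1}a^r$. Given $U,U'$ and the phases, it applies to $H$ with $D\le4M$. Since $\beta M\to0$, the conditional value of $\log\E e^{\beta H}$ is
\begin{equation}\label{cum}
\beta\kappa_1+\tfrac12\beta^2\kappa_2+\tfrac16\beta^3\kappa_3+O(n\beta^4M^3),
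\end{equation}
where $\kappa_r$ are the conditional cumulants.

Conditionally, $x$ has mean $\delta$, and $x-\delta$ has zero pseudo-covariance, by averaging over $\theta$. Its covariance matrix $R$ has bounded entries, which vanish for $|t-t'|\ge2M$. It does not depend on the phases, since two times closer than $2M$ cannot meet different pulses. Put $\Sigma=R+\sum_I\delta_I\delta_I^*=\E[xx^*|U]$. Then
\[
\kappa_1=2\re\sum_{I,I'}\omega_I\bar\omega_{I'}\langle\delta_I,\delta_{I'}\rangle,\qquad
\tfrac12\kappa_2=\tr RR'+\delta^*R'\delta+\delta'^*R\delta'=\tr\Sigma\Sigma'-\sum_{I,I'}|\langle\delta_I,\delta_{I'}\rangle|^2 .
\]

The cumulant $\kappa_3$ is a sum of joint cumulants over triples of times of diameter at most $4M$. Each is a combination of products of moments, of total degree three in $(x,\bar x)$ and three in $(x',\bar x')$. Now $x=w+O(|\delta|)$, and the law of $w$ is rotation invariant. Also, rotating $w$ and $\delta$ together rotates $x$. Hence an odd moment of $x$ is $O(\max|\delta|)$, with the maximum taken over the triple, and it changes sign with $\delta$. Even moments do not change sign.

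A triple therefore contributes only if it meets pulses $\delta_I$ and $\delta_{I'}$ of both copies, and then it lies in $I\cap I'$. Its contribution is unchanged by a common rotation of $\omega_I$ and $\omega_{I'}$. Thus $\kappa_3=\sum_{I,I'}\kappa_{II'}(\omega_I\bar\omega_{I'})$, where the functions $\kappa_{II'}$ are odd and
\[
|\kappa_{II'}|=O(M^2z_{II'}),\qquad z_{II'}:=\|\delta_I\|_\infty\|\delta_{I'}\|_\infty\,|I\cap I'\cap[n]| .
\]
Clearly $|\langle\delta_I,\delta_{I'}\rangle|\le z_{II'}$. By \eqref{amp}, $z_{II'}^2=O(\ell^{25}|I\cap I'\cap[n]|)$, so $\sum z_{II'}^2=O(\ell^{25}n)$.

\emph{Step 2: averaging over the phases.} The intersection graph of two families of disjoint intervals is a forest. Hence the products $\omega_I\bar\omega_{I'}$ over intersecting pairs are independent and uniform. Each pair contributes an odd function of this product to \eqref{cum}, so we may replace its exponential by a hyperbolic cosine. We use
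\[
\cosh(u+v)\le e^{|uv|+v^2/2}\cosh u,\qquad\E\cosh(2\re\omega z)\le e^{|z|^2}.
\]
The terms $|\langle\delta_I,\delta_{I'}\rangle|^2$ then cancel against those in $\kappa_2$, and we obtain
\begin{equation}\label{step2}
\E e^{\beta H}\le e^{O(n\rho^4\ell^{73})}\,\E e^{\beta^2\tr\Sigma\Sigma'}.
\end{equation}

\emph{Step 3: averaging over the seeds.} The matrix $\bar\Sigma=\E\Sigma$ is Toeplitz with symbol $S$ and unit diagonal. Since $\Sigma\succeq0$ has trace $n$, we have $\tr\Sigma\bar\Sigma\le n\|S\|_\infty$. Also $\tr\bar\Sigma^2\ge n$. With $\Xi=\Sigma-\bar\Sigma$, Proposition \ref{spectrum} gives
\begin{equation}\label{center}
\tr\Sigma\Sigma'\le\tr\Xi\Xi'+n+O(n\ell^{50}\rho^2).
\end{equation}
Decompose by levels: $\Xi=\sum_{j\in[J]}\Xi_j$, where $\Xi_j=\E[\Sigma|U_{\ge j}]-\E[\Sigma|U_{>j}]$. Put $\lambda=J^2\beta^2$. Convexity, followed by Cauchy--Schwarz for the positive definite kernel $e^{\lambda\tr XY}$ on Hermitian matrices, gives
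\[
\E e^{\beta^2\tr\Xi\Xi'}\le\max_{i,j}\E e^{\lambda\tr\Xi_i\Xi_j'}\le\max_j\E e^{\lambda\tr\Xi_j\Xi_j'}.
\]

Fix $j$ and condition on $U_{>j}$ and $U'_{>j}$. The terms $\delta_I\delta_I^*$ of level above $j$ are now fixed, and cancel in $\Xi_j$. Without them, row $t$ of $\Sigma$ has squared norm $O(\ell^{25})$, by \eqref{amp} and the band structure of $R$. It depends only on those remaining seeds that lie within $13\tau_j$ of $t$.

Cut $[n]$ into $O(n/\tau_j)$ intervals $P$ of length $\tau_j$, the last possibly shorter. Let $\Xi_{j,P}$ consist of the rows of $\Xi_j$ in $P$. It is centered, and its squared Frobenius norm is $O(\ell^{25}\tau_j)$. It is a function of the level-$j$ seeds within $13\tau_j$ of $P$. With probability $1-O(\sqrt{\eta_j})$ there are no such seeds, and then it takes one fixed value. A variance is at most the mean squared distance from any fixed value, so $\E\|\Xi_{j,P}\|^2=O(\sqrt{\eta_j}\,\ell^{25}\tau_j)$.

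The variables $X_P=\re\langle\Xi_{j,P},\Xi'_{j,P}\rangle$ are centered and sum to $\tr\Xi_j\Xi_j'$. They satisfy
\[
\lambda|X_P|=O(\rho^2\ell^{50+J})=O(1/\ell),\qquad\E X_P^2=O(\eta_j\ell^{50}\tau_j^2)=O(\ell^{75}\tau_j).
\]
They also split into $O(1)$ classes of independent variables. H\"older's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give $\log\E e^{\lambda\sum X_P}=O(n\rho^4\ell^{75})$, uniformly in the conditioning. Together with \eqref{step2} and \eqref{center}, this proves the proposition.
\end{proof}

\subsection{Return to the Encoding Space}
\begin{proposition}\label{project}
For $n\ge\rho^{-10}$ there is an admissible OFDM input $\tilde x$ with $\MI(\tilde x)\ge\MI(x)-O(n\rho^4)$.
\end{proposition}
\begin{proof}
Let $y=\mathsf k*x$, where $\hat{\mathsf k}(\nu)=\chi((1-2|\nu|)/\eta)$ for $\nu\in\bR$. This filter equals $1$ for $|\nu|\le\frac12-\eta$ and vanishes for $|\nu|\ge\frac12-\frac\eta2$. We have $\mathsf k(t)=O((1+\eta|t|)^{-m})$ for every $m$, so $|y|=O(\rho^{-2})$.

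Call an integer $i$ \emph{good} if $|V|\le d$ within distance $3\rho^{-3}$ of $i$. This fails with probability $O(\rho^\infty)$. We claim that $y\simeq x$ within distance $\rho^{-3}$ of a good $i$. To see this, drop the terms $k>K$ in \eqref{signal}, and split $\sum_{k\le K}a_kw^k$ by a smooth partition of unity at scale $L$. Consider the pieces within $2\rho^{-3}$ of $i$. By Lemma \ref{nsp}, together with \eqref{inband} and $|F|\le\frac12-\eta_1$, the Fourier transform of each has $L^1$ mass $O(\rho^\infty)$ on $|\nu|\ge\frac12-\eta$. The same is true of each pulse. The more distant pieces and pulses contribute $O(\rho^\infty)$, by the decay of $\mathsf k$. This proves the claim.

Dilate a fixed Schwartz function to obtain $\varphi\ge0$ with $\int\varphi=1$ and $\hat\varphi$ supported in $[-\frac\eta4,\frac\eta4]$. Then $\sum_{i\in\bZ}\varphi(t-i)=1$. Define
\[
\tilde x(t)=\frac1{1+\rho^{40}}\sum_{l\in\bZ}\ \sum_{i\in[n]\ \text{good}}\varphi(t+ln-i)\,y(t+ln).
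\]
This function is $n$-periodic, with frequencies in $(-\frac12,\frac12)$. In the double sum, the terms with $|t+ln-i|\le\rho^{-3}$ have total modulus at most $1+O(\rho^{50})$. The other terms total $O(\rho^\infty)$. So $|\tilde x|\le1$ everywhere, and $\tilde x$ is admissible.

If all integers within $\rho^{-3}$ of $t$ are good and lie in $[n]$, then $\tilde x(t)-x(t)=O(\rho^{40})$. Hence the sample vectors satisfy $\E\|\tilde x-x\|^2=O(n\rho^{80}+\rho^{-3})=O(n\rho^7)$.

We finish with the continuity argument of Polyanskiy and Wu \cite{pw}. Let $Y$ and $\tilde Y$ be the outputs for $x$ and $\tilde x$ with the same noise. The density $\tilde p$ of $\tilde Y$ satisfies $\|\nabla\log\tilde p(z)\|\le2(\|z\|+\sqrt{\rho n})$. The differential entropies therefore obey
\[
h(Y)\le-\E\log\tilde p(Y)\le h(\tilde Y)+O\big(\sqrt{n\rho\,\E\|\tilde x-x\|^2}\big)=h(\tilde Y)+O(n\rho^4).\qedhere
\]
\end{proof}

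Propositions \ref{chi}, \ref{overlap} and \ref{project} give $\log(1+\rho)-C_n(\rho)=O(\rho^{4-75/N})$ for $n\ge\rho^{-10}$. Taking $N>75/\epsilon$ completes the proof of Theorem \ref{th:low}.

\end{document}
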